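# How far can the sample covariance matrix be improved under all shape losses at once?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimators of a $p\times p$ scale matrix in a complex elliptically contoured model, based on a residual matrix with $n\ge p\ge2$ degrees of freedom. A shape loss is a Schur-convex function of the centered log-eigenvalues of $\hat\Sigma\Sigma^{-1}$. We give an explicit estimator that improves on the sample covariance matrix for all shape losses and all density generators simultaneously. We then ask what fraction of the James–Stein reduction in maximum Stein risk, under normal errors, such an estimator can keep. The largest fraction is of order $(\log p)/p$ for all $n\ge2p$. It is $(4+o(1))(\log p)/p$ when first $n\to\infty$ and then $p\to\infty$. If the losses may also penalize the overall scale, no simultaneous improvement is possible.

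*Key words:* covariance matrix, shape matrix, universal domination, majorization, Stein loss, minimax, complex Wishart distribution.

*MSC:* primary 62H12; secondary 62C15, 62C20.

## 1 Introduction

This paper concerns the scale matrix $\Sigma$ of the complex linear model
$$Y=X\beta+E. \tag{1}$$
Here $X$ is a known $N\times m$ matrix of rank $m$, and $\beta$ is unknown. The $N\times p$ error matrix has density $\operatorname{Det}(\Sigma)^{-N}f(\operatorname{Tr}(\Sigma^{-1}e^*e))$. We assume $n=N-m\ge p\ge2$ and write $S$ for the residual sum of squares matrix. An estimator is a measurable function of $S$ with positive definite values.

For real normal data, James and Stein (1961) improved on $n^{-1}S$ under the Stein loss by reweighting the Cholesky factor of $S$. Their minimax estimator was improved in turn by Takemura (1984) and Dey and Srinivasan (1985); see Tsukuma (2016) for singular cases. Kubokawa and Srivastava (1999) showed that the James–Stein and Dey–Srinivasan improvements hold for every generator $f$, and Konno (2007) proved this for the complex model (1). These theorems free the comparison from $f$, but they concern a single loss, which Konno notes is a convenient choice among many. The choice matters, since optimal shrinkage depends strongly on the loss (Donoho et al., 2018).

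Improvement under a whole class of losses was studied for location parameters by Hwang (1985), who called it universal domination and identified it with a stochastic ordering. Brown and Hwang (1989) proved that the usual estimator of a normal mean with identity covariance admits no such improvement. We take the criterion from these papers. We know of no earlier result of this kind for covariance matrices and the class of losses considered here.

We determine how far Konno's improvement can be freed from the loss as well as from $f$.

* If the losses may penalize the overall scale, $n^{-1}S$ cannot be improved (Proposition 2.1).
* For shape losses it can be, by an explicit estimator whose error is stochastically smaller in the majorization order (Theorem 2.1).
* This has a price. For large $p$ and $n\ge 2p$, an estimator that does not lose to $n^{-1}S$ under one particular convex shape loss keeps only a fraction $O((\log p)/p)$ of the James–Stein reduction in maximum risk (Theorem 2.2). This order is attained, and in the iterated limit $n\to\infty$, $p\to\infty$ the exact constant is $4$ (Theorem 2.3).

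Section 2 states an integration by parts formula and the other lemmas, and derives the theorems from them. Section 3 proves the lemmas.

## 2 Main Results

For a matrix $A$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$, put
$$x_i(A)=\log\lambda_i-p^{-1}\log\operatorname{Det}A,\qquad s_j(A)=x_1+\dots+x_j,\qquad s=(s_1,\dots,s_{p-1}).$$
A *shape loss* is a nonnegative Borel Schur-convex function of $x(\hat\Sigma\Sigma^{-1})$, that is, a nondecreasing function of $s(\hat\Sigma\Sigma^{-1})$. Examples are the squared Riemannian distance $\sum x_i^2$ between shapes, the log condition number $x_1-x_p$, and the Stein losses $\sum(e^{\pm x_i}-1)$ for the shape and its inverse. The indicator that any of these exceeds a threshold is another example.

Let $\mathcal U$ be the class of estimators whose risk is at most that of $n^{-1}S$ for every shape loss, every $\Sigma$ and every $f$. Membership is equivalent to
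$$\mathbb P\{s(\hat\Sigma\Sigma^{-1})\in\Omega\}\le\mathbb P\{s(S\Sigma^{-1})\in\Omega\} \tag{2}$$
for all $\Sigma$, $f$ and all closed upper sets $\Omega\subset\mathbb R^{p-1}$. Indeed, (2) holds exactly when the two vectors have a coordinatewise ordered coupling (Kamae et al., 1977).

Let $R(\hat\Sigma,\Sigma)$ be the risk, for normal errors, under the Stein loss
$$\mathcal L(\hat\Sigma,\Sigma)=\operatorname{Tr}(\hat\Sigma\Sigma^{-1})-\log\operatorname{Det}(\hat\Sigma\Sigma^{-1})-p .$$
The estimator $n^{-1}S$ has constant risk, so the reduction in maximum risk is
$$G(\hat\Sigma)=\inf_\Sigma\{R(n^{-1}S,\Sigma)-R(\hat\Sigma,\Sigma)\}.$$

Write $S=TT^*$ for the Cholesky decomposition, and set $c_k=p+1-2k$ and $d_k=n+c_k$. For a fixed $A>0$, the law of the eigenvalues of $TAT^*\Sigma^{-1}$ does not depend on $\Sigma$. The law of their ratios does not depend on $f$ either, because the standardized residuals have a uniformly distributed direction. For such estimators we may therefore take $\Sigma=I$ and normal errors. Then $\mathbb E\,T^*T=\operatorname{Diag}(d_k)$, so
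$$G(TAT^*)=p-\sum_kd_kA_{kk}+\log\operatorname{Det}(nA). \tag{3}$$
The maximizer is $\hat\Sigma^{(JS)}=T\operatorname{Diag}(d_k^{-1})T^*$, with $G(\hat\Sigma^{(JS)})=-\frac12\sum\log(1-c_k^2/n^2)$. For $n>p$ this gives
$$\frac{p(p^2-1)}{6n^2}\le G(\hat\Sigma^{(JS)})\le\frac{p(p^2-1)}{6(n^2-p^2)}. \tag{4}$$
The quantity we study is
$$\gamma(n,p)=\sup_{\hat\Sigma\in\mathcal U}G(\hat\Sigma)\big/G(\hat\Sigma^{(JS)}).$$
The letters $C$ and $p_0$ denote absolute constants that may change between occurrences.

### 2.1 Integration by parts formula

For $\tau\in\mathbb R^p$ with $\sum\tau_k=0$, also regarded as a diagonal matrix, define
$$\hat\Sigma_\tau=n^{-1}Te^{-\tau/n}T^*.$$
It has the same determinant as $n^{-1}S$. Take $\Sigma=I$ and normal errors. Let $M_\tau$ be $e^{-\tau/2n}T^*Te^{-\tau/2n}$ divided by its trace, so that $s(\hat\Sigma_\tau)=s(M_\tau)$.

Write $M=M_0=K^*UK$, where $K$ is unitary, $U=\operatorname{Diag}(u_i)$ and $u_1>\dots>u_p$. Conditioning on $u$ is indicated by $\mathbb E_u$ and $\mathbb P_u$. Let $\xi_i$ be the $i$th column of $K^*$, and let $M_{(r)}$ be $M$ with its first $r$ rows and columns deleted. For $1\le j,r\le p-1$, put
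$$\Pi_j=\sum_{i\le j}\xi_i\xi_i^*,\qquad P_i^{(r)}=\sum_{k\le r}|K_{ik}|^2,\qquad D_{jr}=\sum_{i\le j}\Big(P_i^{(r)}-\frac rp\Big).$$
The lemmas of this section are proved in Section 3.

**Lemma 2.1** (i) *The law of $M_\tau$ has, with respect to that of $M$, the density*
$$\rho_\tau(M)=e^{\sum c_k\tau_k/n}\Big(\sum_ke^{\tau_k/n}M_{kk}\Big)^{-np}.$$

(ii) *Given $u$, we may take $K$ to have Haar density proportional to $\prod_{r=1}^{p-1}\operatorname{Det}(M_{(r)})^{-2}$. For functions of $M$ invariant under conjugation by $\mathrm U(r)\times\mathrm U(p-r)$, this weight may be replaced by $\operatorname{Det}(M_{(r)})^{-p}$.*

(iii) *For smooth $\varphi$ with bounded gradient,*
$$\mathbb E\varphi(s(M))-\mathbb E\varphi(s(M_\tau))=\frac1n\int_0^1\sum_j\mathbb E[\partial_j\varphi(s(M))\,J_j(\sigma,u)]\,d\sigma,$$
*where $J_j(\sigma,u)=\mathbb E_u[\operatorname{Tr}(\tau\Pi_j)\rho_{\sigma\tau}(M)]$. Moreover, (2) holds for $\hat\Sigma_\tau$ and a closed upper set $\Omega$ if $J_j(\sigma,u)\ge0$ for all $j$, all $\sigma\in[0,1]$ and all $u$ with $s(U)\notin\Omega$.*

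The next identity takes the place of the Haff–Stein identity.

**Lemma 2.2** *Fix $j$ and $r$. Let $\mu_a$ be the eigenvalues of $M_{(r)}$, and let $y_a\in\mathbb C^p$ be corresponding orthonormal eigenvectors, padded with $r$ leading zeros. Put*
$$\kappa_a=\sum_{i\le j}(u_i-\mu_a)|\xi_i^*y_a|^2 .$$
*Then $0\le\kappa_a\le\mu_a\le u_1$. For $h\in C^1[0,1]$, with $h$ and $h'$ evaluated at $\operatorname{Tr}M_{(r)}$,*
$$p\,\mathbb E_u[D_{jr}h]=\mathbb E_u\Big[\sum_a\kappa_a\Big(\frac{ph}{\mu_a}-h'\Big)\Big]. \tag{5}$$

**Lemma 2.3** (i) *$\mathbb E_uP_i^{(r)}$ is strictly decreasing in $i$. Hence $p\,\mathbb E_uD_{jr}\ge\mathbb E_uD_{1r}>0$.*

(ii) *For $0<\eta<1$, $\ \mathbb P_u\{P_i^{(r)}\le1-\eta\}\le(\eta u_i)^{-r}/r!$.*

(iii) *If $\frac12\ge a_1\ge\dots\ge a_p\ge0$, then $\mathbb E_u\exp\{-p\sum_ia_i(P_i^{(r)}-r/p)\}\le\exp(p\sum a_i^2)$.*

The extremal weights are as follows. For $0<\varepsilon<\frac12$, let
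$$\chi(y)=(1-\varepsilon)\Big\{\varepsilon-y+\Big(\frac1{2\varepsilon}-1\Big)1(y\le\varepsilon)\Big\},\qquad \tau_k=p\log p\int_{(k-1)/p}^{k/p}\chi(y)\,dy. \tag{6}$$
The $\tau_k$ are strictly decreasing and sum to zero.

**Lemma 2.4** *Let $\tau$ be given by (6), with $p$ sufficiently large in terms of $\varepsilon$. For every $\delta>0$,*
$$\sup_{u:\ |s(U)|_\infty\ge\delta}\mathbb E_u\exp\{-p\operatorname{Tr}(\tau M)\}<1 .$$
*The expectation does not depend on $n$.*

### 2.2 Alternative estimators

We first show why the overall scale has to be left out.

**Proposition 2.1** *Assume normal errors. Suppose that $\hat\Sigma$ has no larger risk than $n^{-1}S$, at every $\Sigma$, under every loss $\sum_ig(\log\lambda_i(\hat\Sigma\Sigma^{-1}))$ with $g\ge0$ convex and $g(0)=0$. Then $\hat\Sigma=n^{-1}S$ almost everywhere.*

**Proof.** If $z^*\hat\Sigma z>z^*Sz/n$, then $\lambda_1(\hat\Sigma\Theta)>\operatorname{Tr}(S\Theta)/n$ for all $\Theta>0$ near $zz^*$. Suppose that $\hat\Sigma\le S/n$ fails on a set of positive measure. By separability there are a fixed $\Theta>0$, numbers $a,\epsilon>0$, and a set of positive measure on which
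$$\operatorname{Tr}(S\Theta)/n\le a-\epsilon,\qquad\lambda_1(\hat\Sigma\Theta)\ge a+\epsilon.$$
Take $\Sigma^{-1}=t\Theta$ and $g(x)=(e^x-ta)_+$, and let $t\to\infty$. By the Wishart density, the risk of $\hat\Sigma$ is at least a positive constant times $e^{-tn(a-\epsilon)}$. The risk of $S/n$ is at most $\mathbb E(\operatorname{Tr}(S\Sigma^{-1})/n-ta)_+=O(t^{np}e^{-tna})$, because the trace is Gamma$(np)$. This contradiction shows that $\hat\Sigma\le S/n$ almost everywhere.

Now take $g(x)=(-x)_+$. The loss of $\hat\Sigma$ is at least that of $S/n$, and it is strictly larger wherever $\hat\Sigma\ne S/n$ and $S/n\le\Sigma$. Letting $\Sigma$ run through the multiples of $I$ finishes the proof. □

Let $S_1$ consist of the first $r$ columns of $S$, and let $S_{11}$ be the leading $r\times r$ block. Define
$$\hat\Sigma^{(r,\alpha)}=\frac{(1+\alpha)^{r/p}}n\Big\{S-\frac\alpha{1+\alpha}S_1S_{11}^{-1}S_1^*\Big\}. \tag{7}$$

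**Theorem 2.1** *Let $n\ge p\ge2$, and assume one of the following:*

(a) *$1\le r\le p-1$ and $0<\alpha\le1/n$;*

(b) *$p\ge p_0$, $r=\lceil p/2\rceil$ and $0<\alpha\le(\log p)/(4n)$.*

*Then $\hat\Sigma^{(r,\alpha)}\in\mathcal U$. For every $\Sigma$ and $f$, it is strictly better than $n^{-1}S$ under each strictly Schur-convex shape loss and under the Stein loss, whenever $n^{-1}S$ has finite risk. Also $G(\hat\Sigma^{(r,\alpha)})\ge2r(p-r)\alpha/(9n)$.*

**Proof.** Put $t=\log(1+\alpha)$. The estimator is $\hat\Sigma_\tau$ with $\tau_k=nt\{1(k\le r)-r/p\}$. Hence $J_j(\sigma,u)$ is a positive multiple of $\mathbb E_u[D_{jr}h]$, where
$$h(y)=(1+b-by)^{-np},\qquad b=e^{\sigma t}-1\in[0,\alpha].$$
On $[0,1]$ we have $e^{-\lambda}\le h\le1$ and $h'\le\lambda h$ for any $\lambda\ge np\alpha$. We claim that $J_j>0$.

In case (a), take $\lambda=p$. Then $ph/\mu_a-h'\ge(1-u_1)e^{-p}p/\mu_a$. Applying (5) to $h$ and to the constant $1$ gives
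$$\mathbb E_u[D_{jr}h]\ge(1-u_1)e^{-p}\,\mathbb E_uD_{jr}>0.$$

In case (b), take $\lambda=\frac14p\log p$ and $\theta=2/\log p$. Then
$$ph/\mu_a-h'\ge\tfrac12e^{-\lambda}p/\mu_a-\lambda\,1(\mu_a>\theta).$$
Since $\sum\kappa_a\le1$, formula (5) and Lemma 2.3(i) give
$$p\,\mathbb E_u[D_{jr}h]\ge\tfrac12e^{-\lambda}\,\mathbb E_uD_{1r}-\lambda\,\mathbb P_u\{\max\mu_a>\theta\}. \tag{8}$$
If $u_1\le\theta$, the last term vanishes. If $u_1>\theta$, Lemma 2.3(ii) with $\eta=1/10$ gives $\mathbb E_uD_{1r}\ge\frac14$ for large $p$. Furthermore,
$$\mu_a=\sum_iu_i|\xi_i^*y_a|^2\le\frac\theta2+\sum_{u_i>\theta/2}u_i(1-P_i^{(r)}).$$
So $\mu_a>\theta$ forces $P_i^{(r)}<1-\theta/2$ for some $i$ with $u_i>\theta/2$. This event has probability at most
$$p(4/\theta^2)^r/r!=\exp\{-(\tfrac12+o(1))p\log p\}.$$
Thus the right side of (8) is positive for $p\ge p_0$, and the claim follows.

Lemma 2.1(iii) now gives (2). With $\varphi=s_j$ it also shows that the two laws differ. The ordered coupling then yields strict improvement under strictly Schur-convex losses.

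Finally, (3) gives
$$\frac{dG}{dt}=\frac{r(p-r)}{np}\,e^{-t(p-r)/p}\{p-(n-r)(e^t-1)\}.$$
In both cases $\alpha\le\frac12$ and $n\alpha\le p/2$. The derivative is therefore at least $r(p-r)/(3n)$ on $[0,\log(1+\alpha)]$, an interval of length at least $2\alpha/3$. For general $f$ the determinant terms in the Stein risks cancel, and the risk difference is $G\cdot\mathbb E\operatorname{Tr}(S\Sigma^{-1})/(np)>0$. □

### 2.3 The limit of the improvement

Let $z$ be uniform on the unit sphere of $\mathbb C^p$. For $q\ge1$, define
$$\mathcal L_q=\mathbb E_z\Big(\sum_i|z_i|^2e^{x_i}\Big)^q-1.$$
This is a nonnegative, symmetric and convex function of $x$, so it is a shape loss. For $p\ge p_0$ and $n\ge2p$ we use
$$n_0=\max\{p,\lceil n/\log p\rceil\}\le n/2,\qquad q=p(n-n_0). \tag{9}$$
Let $\Phi(A)$ be the expectation of $1+\mathcal L_q$ for the estimator $TAT^*$, divided by the same expectation for $n^{-1}S$.

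**Lemma 2.5** *For $p\ge p_0$, $n\ge2p$ and $q$ as in (9), these expectations are finite. For every $A>0$,*
$$n^2G(TAT^*)\le\frac{2n}{3(n-p)}\,p^2\log p+Cp^2\log\log p+Cp\,\Phi(A).$$

We pass to arbitrary estimators by a form of the Hunt–Stein theorem (Kiefer, 1957).

**Lemma 2.6** *Assume normal errors. Let the loss be a continuous nonnegative symmetric function of the eigenvalues of $\hat\Sigma\Sigma^{-1}$, with compact sublevel sets in $(0,\infty)^p$. Then the maximum risk of any estimator is at least the infimum over $A>0$ of the constant risk of $TAT^*$.*

**Theorem 2.2** *Assume normal errors, $p\ge p_0$ and $n\ge2p$, and define $q$ by (9). If $\hat\Sigma$ has no larger $\mathcal L_q$-risk than $n^{-1}S$ at every $\Sigma$, then*
$$\frac{G(\hat\Sigma)}{G(\hat\Sigma^{(JS)})}\le\frac{4n}{n-p}\cdot\frac{\log p}p+C\,\frac{\log\log p}p .$$

**Proof.** Write the bound of Lemma 2.5 as $B+Cp\,\Phi(A)$. Let $R_0$ be the Stein risk of $n^{-1}S$, and let $H_0$ be its expected value of $1+\mathcal L_q$. Consider the loss
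$$\mathcal L+\frac{Cp}{n^2H_0}(1+\mathcal L_q).$$
Under this loss every estimator $TAT^*$ has risk at least $R_0-B/n^2$. The maximum risk of $\hat\Sigma$ is at most $R_0-G(\hat\Sigma)+Cp/n^2$. Lemma 2.6 gives $n^2G(\hat\Sigma)\le B+Cp$, and (4) completes the proof. □

**Corollary 2.1** *Assume normal errors, $p\ge p_0$ and $n\ge2p$. Every estimator that is minimax under the Stein loss is strictly worse than $n^{-1}S$ under $\mathcal L_q$ at some $\Sigma$.*

**Proof.** For a minimax estimator the ratio in Theorem 2.2 is at least one. □

This covers the James–Stein and Dey–Srinivasan estimators of Konno (2007). They are scale equivariant, so for them the conclusion holds for every $f$.

**Theorem 2.3** (i) *For all $p\ge2$ and $n\ge2p$,*
$$C^{-1}\frac{\log p}p\le\gamma(n,p)\le C\,\frac{\log p}p .$$

(ii) *As $p\to\infty$, both $\liminf_{n\to\infty}\gamma(n,p)$ and $\limsup_{n\to\infty}\gamma(n,p)$ equal $(4+o(1))(\log p)/p$.*

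**Proof.** For $p\ge p_0$, part (i) follows from Theorem 2.1(b), Theorem 2.2 and (4). For smaller $p$, use Theorem 2.1(a) and the bound $\gamma\le1$ from Lemma 2.6. Theorem 2.2 also gives the upper bound in (ii).

For the lower bound, take $\tau$ from (6). As $p\to\infty$ with $\varepsilon$ fixed, $\sum\tau_k^2=O(p\log^2p)$ and
$$\frac{\sum c_k\tau_k}{p^2\log p}\to\int_0^1(1-2y)\chi(y)\,dy=(1-\varepsilon)\big\{\tfrac16+(\tfrac12-\varepsilon)(1-\varepsilon)\big\}.$$
The last expression tends to $2/3$ as $\varepsilon\to0$. By (3),
$$n^2G(\hat\Sigma_\tau)\to\sum c_k\tau_k-\tfrac12\sum\tau_k^2\qquad(n\to\infty).$$
In view of (4), it suffices to fix a large $p$ and show that $\hat\Sigma_\tau\in\mathcal U$ for all large $n$. We may assume $\sum c_k\tau_k>\sum\tau_k^2$.

*Small errors.* Put $H=pM-I$, $b_k=e^{\sigma\tau_k/n}$ and
$$\beta_k=np(b_k-1)\Big/\sum_lb_l=\sigma\tau_k+O(1/n).$$
Up to a positive factor independent of $K$, the Haar density of Lemma 2.1(ii) times $\rho_{\sigma\tau}$ equals
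$$\prod_r\operatorname{Det}(I+H_{(r)})^{-2}\Big(1+\frac{\sum\beta_kH_{kk}}{np}\Big)^{-np}=1+\sum_k(c_k-\beta_k)H_{kk}+O(\|H\|^2).$$
The remainder is uniform in $n$ and $\sigma\in[0,1]$. The Haar mean of $\operatorname{Tr}(\tau\Pi_j)$ is zero. By Schur orthogonality on traceless matrices, $J_j$ is therefore a positive multiple of
$$\frac{\sum_k\tau_k(c_k-\beta_k)}{p^2-1}\operatorname{Tr}(\Pi_jH)+O(\|H\|^2).$$
The partial sums $\operatorname{Tr}(\Pi_jH)$ are concave in $j$ and vanish at $j=0$ and $j=p$, so they are at least $\|H\|/p$ in operator norm. Hence there is $\delta>0$ such that, for all large $n$, $J_j(\sigma,u)\ge0$ whenever $|s(U)|_\infty\le\delta$.

*Other errors.* Since $\operatorname{Tr}M=1$, Jensen's inequality gives
$$\rho_\tau(M)\le e^{\sum c_k\tau_k/n}\exp\{-p\operatorname{Tr}(\tau M)\}.$$
By Lemma 2.4, for all large $n$ we have $\mathbb E_u\rho_\tau\le1$ whenever $|s(U)|_\infty\ge\delta/p$.

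*Conclusion.* Let $\Omega$ be a closed upper set. If it contains no point with $|s|_\infty\le\delta/p$, the last bound gives (2). Suppose it does contain such a point. By concavity in $j$, every attainable $s$ satisfies $\min_js_j\ge|s|_\infty/p$. So $\Omega$ contains every attainable $s$ with $|s|_\infty\ge\delta$, and Lemma 2.1(iii) gives (2). □

**Remark 2.1** Like $\hat\Sigma^{(JS)}$, the estimators constructed here depend on the ordering of the coordinates. Theorem 2.2 assumes no equivariance. It bounds the reduction in maximum risk, and it does not rule out larger gains at particular values of $\Sigma$.

## 3 Proofs of Lemmas

The Haff–Stein identity integrates by parts over the whole sample matrix and compares expectations of one loss. To compare distributions of spectra, we instead integrate by parts over the matrices with a given spectrum.

### 3.1 Proof of Lemma 2.1

The density of $T$ is proportional to $\prod_kt_{kk}^{2(n-k)+1}e^{-\operatorname{Tr}T^*T}$ (Goodman, 1963). The map $T\mapsto V=T^*T$ has Jacobian $2^p\prod t_{kk}^{2k-1}$, and $\operatorname{Det}V_{(r)}=\prod_{k>r}t_{kk}^2$. So $V$ has density proportional to
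$$\operatorname{Det}(V)^{n-1}\prod_{r=1}^{p-1}\operatorname{Det}(V_{(r)})^{-2}\,e^{-\operatorname{Tr}V}. \tag{10}$$
Passing to $e^{-\tau/2n}Ve^{-\tau/2n}$ replaces the last factor by $e^{\sum d_k\tau_k/n}\exp(-\sum e^{\tau_k/n}V_{kk})$. Integrating out the trace proves (i). The first part of (ii) is read from (10).

The matrices $T^*T$ and $TT^*$ have the same eigenvalues. Comparing (10) with the Wishart density shows that, in any dimension $k$, the unitary average of $\prod_{a=1}^{k-1}\operatorname{Det}(V_{(a)})^{-2}$ is $\operatorname{Det}(V)^{1-k}$. Apply this to $M_{(r)}$ and to its Schur complement in $M$. The average of the weight over $\mathrm U(r)\times\mathrm U(p-r)$ is then $\operatorname{Det}(M)^{1-r}\operatorname{Det}(M_{(r)})^{-p}$, which completes (ii).

The function $\sigma\mapsto s_j(M_{\sigma\tau})$ is Lipschitz. Where the eigenvalues are simple, its derivative is $-\operatorname{Tr}(\tau\Pi_j)/n$, with $\Pi_j$ computed from $M_{\sigma\tau}$. Fubini's theorem and (i) give the formula in (iii).

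For the last assertion, take $\varphi(s)=\int1_\Omega(s+\epsilon y)w(y)\,dy$, where $w$ is a smooth probability density supported in $(0,1)^{p-1}$. This function is nondecreasing and equals its maximum $1$ on $\Omega$, so its gradient vanishes there. It converges to $1_\Omega$ as $\epsilon\to0$. □

### 3.2 Proof of Lemma 2.2

Under the probability weights $|\xi_i^*y_a|^2$, the sequence $u_i$ has mean $\mu_a$. So $\kappa_a$ is the covariance of the nonincreasing sequences $u_i$ and $1(i\le j)$, and $\kappa_a\ge0$. The upper bounds are immediate.

Let $E_{kl}$ be a matrix unit. Let $\partial_{kl}$ be the complexified left-invariant vector field on $\mathrm U(p)$ in this direction. Then
$$\partial_{kl}M=[M,E_{kl}],\qquad\partial_{kl}(\Pi_j)_{kl}=(\Pi_j)_{kk}-(\Pi_j)_{ll}.$$
For smooth $F$, the Haar integral of $\partial_{kl}\{(\Pi_j)_{kl}F\}$ is zero. Summing over $k\le r<l$ gives
$$p\int D_{jr}F\,dK=-\int\mathcal DF\,dK,\qquad\mathcal D=\sum_{k\le r<l}(\Pi_j)_{kl}\,\partial_{kl}.$$
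In block notation $\mathcal DM_{(r)}=M_{21}(\Pi_j)_{12}$. The diagonal entry of this matrix at the $a$th eigenvector of $M_{(r)}$ is
$$y_a^*(M-\mu_aI)\Pi_jy_a=\kappa_a.$$
Therefore $\mathcal D\operatorname{Tr}M_{(r)}=\sum\kappa_a$ and $\mathcal D\log\operatorname{Det}M_{(r)}=\sum\kappa_a/\mu_a$. Take $F=\operatorname{Det}(M_{(r)})^{-p}h$ and use Lemma 2.1(ii). □

### 3.3 Proof of Lemma 2.3

Up to a scalar, $T=OU^{1/2}K$, where $O$ may be taken Haar distributed and independent of $u$. Since $T^*$ is upper triangular, the first $r$ columns of $K$ and of $U^{1/2}O^*$ span the same space. Thus $(P_i^{(r)})_i$ is distributed as the diagonal of the orthogonal projection $P$ onto the range of $U^{1/2}\Gamma$. Here $\Gamma$ is a standard complex normal $p\times r$ matrix, with rows $g_i$. This is the complex version of the matrix angular central Gaussian law (Chikuse, 1990). We have
$$\frac{P_{ii}}{1-P_{ii}}=u_i\,g_iB^{-1}g_i^*,\qquad B=\sum_{l\ne i}u_lg_l^*g_l. \tag{11}$$

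(i) For $l>i$, exchanging the values $u_i$ and $u_l$ strictly lowers (11) and turns the law of $P_{ii}$ into that of $P_{ll}$. Hence $\mathbb E_uD_{jr}$ is strictly concave in $j$ and vanishes at $j=0$ and $j=p$.

(ii) The event implies $g_iB^{-1}g_i^*\le(\eta u_i)^{-1}$. The normal density is at most $\pi^{-r}$, so given $B$ this ellipsoid has probability at most $(\eta u_i)^{-r}\operatorname{Det}(B)/r!$. By the Cauchy–Binet formula, $\mathbb E\operatorname{Det}B\le(\sum u_l)^r=1$.

(iii) The range of $I-P$ is $U^{-1/2}\mathcal H$, where $\mathcal H$ is a uniform subspace of dimension $p-r$. Let $Q(t)$ be the projection onto $U^{-t}\mathcal H$. Then
$$\frac d{dt}\sum_ia_iQ_{ii}=-\sum_{i,l}(a_i-a_l)(\log u_i-\log u_l)|Q_{il}|^2\le0.$$
So $\sum a_i(1-P_{ii})\le\sum a_iQ_{ii}(0)$.

We now compare with a Gaussian matrix, as in Tropp (2012). If $\mathcal H$ is the range of a standard normal $p\times(p-r)$ matrix $\Gamma_0$, then $\mathbb E[\Gamma_0\Gamma_0^*\mid\mathcal H]=pQ(0)$. Jensen's inequality gives
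$$\mathbb E\exp\Big\{p\sum a_iQ_{ii}(0)\Big\}\le\prod_i(1-a_i)^{-(p-r)}\le\exp\Big\{(p-r)\sum(a_i+a_i^2)\Big\},$$
which proves (iii). □

### 3.4 Proof of Lemma 2.4

Independence of $n$ follows from Lemma 2.1(ii). Implied constants in this proof may depend on $\varepsilon$. Put $t_r=\tau_r-\tau_{r+1}>0$ and $\Delta=\sum t_r\asymp\log p$. Then
$$\operatorname{Tr}(\tau M)=\sum_iu_ie_i,\qquad e_i=\sum_k\tau_k|K_{ik}|^2=\sum_rt_r\Big(P_i^{(r)}-\frac rp\Big).$$

*Case 1: $u_1\le1/\Delta$.* Let
$$Z_r=\sum_{k\le r}M_{kk}-\frac rp=\sum_j(u_j-u_{j+1})D_{jr},\qquad\psi_r(\lambda)=\mathbb E_ue^{-\lambda Z_r}.$$
By convexity, the expectation in the lemma is at most $\sum_r(t_r/\Delta)\psi_r(p\Delta)$. Lemma 2.2 with $h(y)=e^{\lambda y}$ shows that each $\psi_r$ is nonincreasing on $[0,p\Delta]$. In particular $\psi_r(p\Delta)\le1$.

For $z$ uniform on the sphere, Section 3.3 gives
$$a:=\mathbb E_uZ_1=\mathbb E\,\frac{z^*U^2z-(z^*Uz)^2}{z^*Uz}\ge\frac{\sum(u_i-1/p)^2}{p+1}.$$
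This is bounded away from zero when $|s(U)|_\infty\ge\delta$. Since $|Z_1|\le1$, we get $\psi_1(p\Delta)\le\psi_1(a/2)\le1-a^2/4$, which settles this case.

*Case 2: $u_1>1/\Delta$.* Put $\theta=(\log p)^{-3}$ and split $u_i=\min(u_i,\theta)+(u_i-\theta)_+$. Hölder's inequality bounds the expectation by
$$\Big[\mathbb E_u\exp\Big\{-\frac p\varepsilon\sum_i\min(u_i,\theta)e_i\Big\}\Big]^\varepsilon\prod_i\Big[\mathbb E_u\exp\Big\{-\frac{pe_i}{1-\varepsilon}\Big\}\Big]^{(1-\varepsilon)(u_i-\theta)_+}. \tag{12}$$
For the first bracket, use convexity with the weights $t_r/\Delta$, and then Lemma 2.3(iii) with $a_i=\Delta\min(u_i,\theta)/\varepsilon$. The bracket is at most $\exp(p\Delta^2\theta/\varepsilon^2)=e^{O(p/\log p)}$.

Now let $u_i>\theta$ and $\eta=1/\log p$. Let $k^*$ be the least $k$ with $P_i^{(k)}>1-\eta$, where $P_i^{(p)}=1$. On $\{k^*=k\}$,
$$e_i\ge\tau_k-\eta\Delta\ge(1-\varepsilon)(\varepsilon-k/p)\log p-O(1).$$
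Lemma 2.3(ii) and the bound $p^{k-1}/(k-1)!\le e^p$ give
$$\mathbb P_u\{k^*=k\}\le p^{1-k}e^p(\log p)^{4p}.$$
When these bounds are combined, the powers $p^k$ cancel. Summing over $k$,
$$\mathbb E_u\exp\{-pe_i/(1-\varepsilon)\}\le\exp\{-\varepsilon p\log p+O(p\log\log p)\}.$$
Finally, $\sum(u_i-\theta)_+\ge1/(2\Delta)$ for large $p$. So the product over $i$ in (12) is at most $e^{-cp}$ for some $c=c(\varepsilon)>0$, and (12) is at most $\frac12$ for large $p$. □

### 3.5 Proof of Lemma 2.5

*Step 1: reduction to the diagonal.* Write $nA_{kk}=ae^{-\tau_k/n}$ with $a>0$ and $\sum\tau_k=0$. Jensen's inequality with the weights $d_k/(np)$, followed by $e^y\ge1+y$, gives
$$\sum d_kA_{kk}\ge p+p\log a-n^{-2}\sum c_k\tau_k.$$
By (3) and Hadamard's inequality,
$$n^2G(TAT^*)\le\sum c_k\tau_k=-2\sum k\tau_k\le2\sum k\tau_k^-. \tag{13}$$

At $\Sigma=I$ we have $1+\mathcal L_q=\mathbb E_z(z^*\hat\Sigma z)^q/\operatorname{Det}(\hat\Sigma)^{q/p}$. Let $\mathbb P'$ be the law of $(S,z)$ reweighted by $(z^*Sz)^q\operatorname{Det}(S)^{-q/p}$. The determinant factor changes the degrees of freedom to $n_0\ge p$, so the weight is integrable. With $y=T^*z/|T^*z|$,
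$$\Phi(A)=\operatorname{Det}(A)^{-q/p}\,\mathbb E'(y^*Ay)^q.$$
The law of $y$ is invariant under coordinatewise changes of phase. Average over these phases, and apply the inequalities of Jensen and Hadamard. With $\pi_k=|y_k|^2$, this gives
$$\Phi(A)\ge\mathbb E'\exp\Big\{-\frac qn\sum_k\tau_k\pi_k\Big\}. \tag{14}$$

*Step 2: the density of $\pi$.* Put $Q_k=\pi_k+\dots+\pi_p$ and $\omega=n_0/(n_0+q)$. By (9), $1/(p\log p)\le\omega\le1/p$. We claim that the $\mathbb P'$-density of $(\pi_1,\dots,\pi_{p-1})$ is at least
$$e^{-Cp}(p-1)!\prod_{l=2}^p\frac\omega{(Q_l+\omega)^2}. \tag{15}$$

Realize $\mathbb P'$ by writing $S=\Gamma^*\Gamma$, where $\Gamma$ is a standard normal $n_0\times p$ matrix, and reweighting by $|v|^{2q}$ with $v=\Gamma z$. Then $\zeta=|v|^2$ is Gamma$(n_0+q)$ and independent of $z$. The vector $T^*z$ lists the coordinates of $v$ in the Gram–Schmidt basis of the columns $\Gamma_k$.

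Put $Z_k=\sum_{l\ge k}|z_l|^2$ and $w_k=Z_{k+1}^{-1}-Z_k^{-1}$ for $k<p$. The variables $Z_2,\dots,Z_p$ are uniform order statistics. So $w$ has density $(p-1)!\prod_k(1+w_1+\dots+w_k)^{-2}$ on $(0,\infty)^{p-1}$.

Given $z$, $v$ and $\Gamma_1,\dots,\Gamma_{k-1}$, the column $\Gamma_k$ is normal with mean $(\bar z_k/Z_k)(v-\sum_{l<k}z_l\Gamma_l)$ and covariance $(Z_{k+1}/Z_k)I$. Hence the squared partial correlation $B_k=\pi_k/Q_k$ is conditionally Beta$(1+J,\nu_k)$. Here $\nu_k=n_0-k$, and $J$ is Poisson with mean $\lambda_k=\zeta Q_kw_k$. The density of $B_k$ at $B$ is $\nu_k(1-B)^{-2}g_{k,B}(\lambda_k)$, where
$$g_{k,B}(\lambda)=\sum_{j\ge0}\binom{\nu_k+j}jB^j(1-B)^{\nu_k+1}\,\frac{e^{-\lambda}\lambda^j}{j!}.$$
As a function of $\lambda$, this is a probability density with mean $1+(\nu_k+1)B/(1-B)$.

Integrate over $w$ and change variables from $B$ to $\pi$, using $d\pi=\prod Q_k\,dB$. The density of $\pi$ given $\zeta$ is
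$$(p-1)!\prod_{k<p}\frac{\nu_k}{\zeta Q_{k+1}^2}\cdot\mathbb E\prod_{k<p}\Big(1+\sum_{l\le k}\frac{\lambda_l}{\zeta Q_l}\Big)^{-2},$$
where the $\lambda_l$ are now independent with densities $g_{l,B_l}$. We have
$$\sum_{l\le k}\frac{\mathbb E\lambda_l}{Q_l}=\sum_{l\le k}\Big\{\frac1{Q_l}+(\nu_l+1)\Big(\frac1{Q_{l+1}}-\frac1{Q_l}\Big)\Big\}\le\frac{2n_0}{Q_{k+1}}.$$
By Jensen's inequality, the conditional density is at least
$$(p-1)!\prod_{k<p}(\nu_k/\zeta)(Q_{k+1}+2n_0/\zeta)^{-2}.$$
Now $\prod(\nu_k/n_0)\ge\prod(1-k/p)\ge e^{-p}$. By Chebyshev's inequality, $\zeta$ is within a factor $2$ of $n_0+q$ with probability at least $\frac12$. This proves (15).

*Step 3: a bound for each $\tau_k^-$.* Put $\eta=(\log p)^{-2}$ and
$$F_k=\Big\{\pi:\ \sum_{l<k}\pi_l\le\eta,\ \ \sum_{l>k}\pi_l\le\omega\Big\}.$$
This set has volume $\eta^{k-1}\omega^{p-k}/\{(k-1)!(p-k)!\}$. By (15), the law of $\pi$ is at least $e^{-Cp}(\eta\omega)^{k-1}$ times the uniform law on $F_k$. Under the uniform law, $\pi_k\ge1-\eta-\omega$. The mean of $\pi_l$ is $\eta/k$ for $l<k$, and $\omega/(p-k+1)$ for $l>k$.

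Let $\Theta=\sum\tau_l^+=\sum\tau_l^-$ and $\epsilon_k=\eta/k+\omega/(p-k+1)$. If $\tau_k<0$, then (14) and Jensen's inequality give
$$\log\Phi(A)\ge-Cp-k\log\frac1{\eta\omega}+\frac qn\{(1-\eta-\omega)\tau_k^--\epsilon_k\Theta\}.$$
Use $q/n\ge p/2$ and $\log\Phi\le\Phi$. For every $k$ we obtain
$$(1-\eta-\omega)\tau_k^-\le\frac nq\,k\log p+C\log\log p+\frac{2\Phi(A)}p+\epsilon_k\Theta. \tag{16}$$
Since $\sum\epsilon_k\le C/\log p$, summing (16) gives $\Theta\le C\{p\log p+\Phi(A)\}$ for $p\ge p_0$. Multiplying (16) by $2k$ and summing then gives
$$2\sum k\tau_k^-\le\frac23\cdot\frac{np}q\,p^2\log p+Cp^2\log\log p+Cp\,\Phi(A).$$
By (9), $np/q\le n/(n-p)+C/\log p$. The lemma follows from (13). □

### 3.6 Proof of Lemma 2.6

The lower triangular matrices with positive diagonal form a solvable, hence amenable, group. Let $\nu$ be its right Haar measure. For every compact set $\mathcal C$ and every $\epsilon>0$, there is a compact set $\mathcal E$ of positive measure with $\nu(\mathcal E\mathcal C^{-1})\le(1+\epsilon)\nu(\mathcal E)$ (Emerson and Greenleaf, 1967).

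Write $\hat\Sigma=TA(T)T^*$, $\Sigma=\Lambda\Lambda^*$ and $T=\Lambda T_0$, with $\Lambda$ in the group. If $\ell$ denotes the loss, the risk is $\mathbb E\,\ell(T_0A(\Lambda T_0)T_0^*)$. Integrate over $\Lambda\in\mathcal E\mathcal C^{-1}$, keep only $T_0\in\mathcal C$, and substitute $T=\Lambda T_0$. By right invariance, the integral is at least
$$\nu(\mathcal E)\inf_A\mathbb E[1_{\mathcal C}(T_0)\,\ell(T_0AT_0^*)].$$
Letting $\epsilon\to0$ shows that the maximum risk is at least this infimum.

Now let $\mathcal C$ increase to the whole group. The truncated risks are continuous in $A$, have compact sublevel sets, and increase to the full risk. Their infima therefore converge to its infimum. □
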